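# Sharp sample complexity of inner approximations to ambiguous chance constrained sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many samples are needed before the feasible set of a robust sampled problem, less a thin boundary layer, satisfies a chance constraint for every distribution in a Prohorov ball. Let $n$ be the number of variables, $\epsilon$ the risk level, $\beta$ the radius of the ball and $1-\delta$ the confidence. When the sampled set is contracted by the factor $1-\gamma$ about its centroid, the worst-case sample size over convex constraints is
$$(1+o(1))\,\frac{\frac{n-1}{2}\ln\frac1\gamma+\ln\frac1\delta}{-\ln(1-\epsilon+\beta)}\qquad(\gamma\to0),$$
uniformly in $n\ge2$, $\delta<1/2$ and $0<\epsilon-\beta\le1/2$. No VC dimension, Lipschitz constant or diameter enters. The corresponding theorem of Erdoğan and Iyengar requires finite VC dimension and covers one distribution at a time. We also show that, without the contraction, no sample size gives a guarantee for the whole ball, even with two variables and VC dimension one.

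## 1 Introduction

Consider a convex program with uncertain data,
$$\min\{c^Tx:\ f(x,h)\le0,\ x\in\mathcal X\},$$
where $\mathcal X\subseteq\mathbf R^n$ is closed and convex, $h\in\mathcal H\subseteq\mathbf R^m$, and $f$ is convex in $x$. A *chance constraint* treats $h$ as random and allows violations with probability at most $\epsilon$. Calafiore and Campi [4] and de Farias and Van Roy [6] showed that such a constraint can be enforced by imposing $f(x,h)\le0$ at finitely many samples.

If the distribution is known only to lie within Prohorov distance $\beta$ of a central measure $\mathbb Q_0$, the acceptable decisions form the *ambiguous chance constrained set*
$$\bar{\mathcal X}_\epsilon=\{x\in\mathcal X:\ \mathbb Q(f(x,H)>0)\le\epsilon\ \text{ whenever }\rho_p(\mathbb Q,\mathbb Q_0)\le\beta\}.$$
Erdoğan and Iyengar [8] proposed to draw IID samples $H_1,\dots,H_N$ from $\mathbb Q_0$ and to replace $\bar{\mathcal X}_\epsilon$ by the feasible set of the *robust sampled problem*,
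$$\mathcal Y[N,\beta]=\{x\in\mathcal X:\ f(x,z)\le0\ \text{ for all } z\in\mathcal H \text{ with }\|z-H_i\|\le\beta,\ i=1,\dots,N\}.$$
Their main result about this set [8, Lemma 7] assumes that $f$ has finite VC dimension $d_f$, and fixes one measure $\mathbb Q_1$ in the ball before sampling. With confidence $1-\delta$, all points of $\mathcal Y[N,\beta]$ satisfy the chance constraint for $\mathbb Q_1$ once $N$ is of order
$$\frac1{\epsilon-\mu}\Big(d_f\log\frac{12}{\epsilon-\mu}+\log\frac2\delta\Big),\qquad \mu=\epsilon+2\log_2(\beta+2^{-\epsilon/2})\ge2\beta. \tag{1}$$
Membership in $\bar{\mathcal X}_\epsilon$, which concerns all measures at once, is obtained for the optimal solution [8, Lemma 8] but not for the feasible set. Lower bounds are left open.

Guarantees for one optimal solution are now well understood. Campi and Garatti [5] found the exact bound without ambiguity, and Tseng, Bitar and Tang [24] sharpened the Prohorov case. Calafiore [3] recently certified a single scenario decision over Wasserstein balls of all radii.

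A guarantee for the feasible set is needed when the objective is nonconvex or is chosen after the samples are seen, and here the known results depend on more than convexity. Luedtke and Ahmed [16] assume a Lipschitz constraint, a bounded domain and a positive slack. Lauer [14] uses margins and Rademacher complexities. Pantazis, Fele and Margellos [21] allow general convex constraints, but their a posteriori bound is vacuous if every sample contributes to the boundary. The result closest in form to ours is due to Hayakawa, Lyons and Oberhauser [12, Theorem 24]. By polarity, it is a contraction guarantee for constraints $h^Tx\le1$ with symmetrically distributed $h$. Its target is essentially the convex hull of the chance constrained set, and its leading term is $\frac2\epsilon(n\ln\frac1\gamma+\ln\frac1\delta)$.

We study the *contracted set* $\gamma g+(1-\gamma)\mathcal Y[N,\beta]$, where $g$ is the centroid of $\mathcal Y[N,\beta]$. Put
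$$\alpha=\epsilon-\beta,\qquad\lambda=-\ln(1-\alpha),\qquad L=\frac{n-1}2\ln\frac1\gamma+\ln\frac1\delta. \tag{2}$$
For $n\ge2$, $0<\alpha\le1/2$ and $\delta<1/2$, our contributions are the following.

(a) For every convex constraint, the contracted set lies in $\bar{\mathcal X}_\epsilon$ with confidence $1-\delta$ once
$$\lambda N\ge L+Cn\ln(2+L/n),$$
where $C$ is an absolute constant. Unlike (1), this covers all measures simultaneously, does not require $\epsilon>2\beta$, and involves neither $d_f$ nor a logarithm of the risk level. We also give a bound of the same order with small explicit constants.

(b) The condition $\lambda N\ge L-n\ln4$ is necessary. Hence (a) has the exact leading term as $\gamma\to0$, uniformly in the dimension.

(c) For $\beta>0$ the lower bound holds with $d_f\le1$. Consequently the inclusion $\mathcal Y[N,\beta]\subseteq\bar{\mathcal X}_\epsilon$, announced in the introduction of [8], cannot be ensured by any sample size depending only on $n,m,d_f,\epsilon,\beta,\delta$.

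Section 2 fixes notation and Section 3 collects known facts. Section 4 proves two geometric estimates, which Section 5 turns into sample bounds. Section 6 discusses computation and Section 7 lists open questions.

## 2 Notation

Throughout, $n\ge2$, $0\le\beta<\epsilon<1$, $\gamma\in(0,1]$ and $\delta\in(0,1)$. The letter $C$ denotes absolute constants that may change from line to line. We assume that $\mathcal H$ and $f$ are Borel and that $f(\cdot,h)$ is convex and lower semicontinuous. Define
$$\mathcal K(h)=\{x\in\mathcal X: f(x,z)\le0\ \text{ for all } z\in\mathcal H\text{ with }\|z-h\|\le\beta\},\qquad V(x)=\mathbb Q_0(x\notin\mathcal K(H)).$$
The sets $\mathcal K(h)$ are closed and convex, and $\mathcal Y_N:=\mathcal Y[N,\beta]=\bigcap_{i\le N}\mathcal K(H_i)$. We make the customary assumption that $\mathcal K(H)$ is a measurable random closed set. Upper bounds on failure probabilities may be read as bounds on outer probabilities.

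A failure event always includes the requirement that $\mathcal Y_N$ be nonempty and bounded, since otherwise it has no centroid. Boundedness is automatic when $\mathcal X$ is compact. We do not assume that $\mathcal Y_N$ has interior points.

When we work in the affine hull of a $k$-dimensional convex set, $|\cdot|$ is $k$-dimensional volume (counting measure if $k=0$). The Euclidean unit ball of $\mathbf R^k$ has volume $\omega_k$, and $\mathcal K^\circ$ is the polar of $\mathcal K$. The *Macbeath region* of $\mathcal Y$ at $x$, translated to the origin, is
$$\mathcal M_{\mathcal Y}(x)=\{v:\ x+v\in\mathcal Y,\ x-v\in\mathcal Y\}.$$
By convexity,
$$\mathcal M_{\mathcal Y}(tx+(1-t)y)\supseteq t\,\mathcal M_{\mathcal Y}(x)\qquad(x,y\in\mathcal Y,\ 0\le t\le1). \tag{3}$$

## 3 The Prohorov metric and convex geometry

Nothing in this section is new. Recall that $\rho_p(\mathbb Q,\mathbb Q_0)$ is the infimum of those $t$ for which $\mathbb Q(\mathcal B)\le\mathbb Q_0(\mathcal B^t)+t$ for all Borel sets $\mathcal B$, where $\mathcal B^t$ is the closed $t$-neighborhood of $\mathcal B$. The following reduction is implicit in [8, Lemma 6].

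**Lemma 1** *If $x\in\mathcal X$ and $V(x)\le\alpha$, then $x\in\bar{\mathcal X}_\epsilon$.*

**Proof:** Let $\rho_p(\mathbb Q,\mathbb Q_0)\le\beta$ and let $\mathcal B\subseteq\{z:f(x,z)>0\}$ be compact. Letting $t\downarrow\beta$ gives $\mathbb Q(\mathcal B)\le\mathbb Q_0(\mathcal B^\beta)+\beta$. By compactness, $x\notin\mathcal K(h)$ for every $h\in\mathcal B^\beta$. Thus $\mathbb Q(\mathcal B)\le V(x)+\beta\le\epsilon$, and inner regularity finishes the proof. ■

We use the standard consequences of the Brunn–Minkowski inequality: a nonconstant affine function of a uniform point in a convex body has a log-concave density, distribution function and tail. We also need five classical results.

**Proposition 1** *Let $\mathcal K,\mathcal S\subset\mathbf R^k$ be convex bodies with $\mathcal S=-\mathcal S$, and let $g$ be the centroid of $\mathcal K$.*

*(a) (Grünbaum [11]) A closed half-space containing $g$ contains at least the fraction $1/e$ of the volume of $\mathcal K$.*

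*(b) (Milman–Pajor [18]) $|\mathcal M_{\mathcal K}(g)|\ge2^{-k}|\mathcal K|$.*

*(c) (Rogers–Shephard [23]) $|\mathcal K-\mathcal K|\le4^k|\mathcal K|$.*

*(d) (Bourgain–Milman [2]) $|\mathcal S||\mathcal S^\circ|\ge C^{-k}\omega_k^2$.*

*(e) (Milman; see [22, Chapter 7]) Some linear image $\tilde{\mathcal S}$ of $\mathcal S$ has volume $\omega_k$, and both $\tilde{\mathcal S}$ and $\tilde{\mathcal S}^\circ$ can be covered by $C^k$ Euclidean unit balls.*

**Definition 1 (Center)** *For $\kappa\ge2$, a point $o$ of a compact convex set $\mathcal Y\subset\mathbf R^n$ is a $\kappa$-center if $|\mathcal M_{\mathcal Y}(o)|\ge\kappa^{-n}|\mathcal Y|$.*

Centers lie in the relative interior. By Proposition 1(b), the centroid is a 2-center.

## 4 Deleted constraints and Macbeath regions

### 4.1 The effect of deleting one constraint

The analysis of optimal solutions in [4, 8] rests on the fact that at most $n$ constraints support the optimum. We need a counterpart for volume. The proof of the next lemma follows the localization idea of Lovász and Simonovits [15], which is to cut a body into convex cells that all preserve a given volume ratio.

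For a facet $\mathcal F$ of a polytope $\mathcal P\subset\mathbf R^k$ with $0\in\operatorname{int}\mathcal P$, let $\sigma(\mathcal F)$ be the $(k-1)$-volume of $\mathcal F$ times the distance of its hyperplane from $0$. Decomposing $\mathcal P$ into cones gives $\sum_{\mathcal F}\sigma(\mathcal F)=k|\mathcal P|$.

**Lemma 2** *Let $\mathcal P\subseteq\mathcal Z$ be full-dimensional polytopes in $\mathbf R^k$, with the centroid of $\mathcal P$ at $0$. Let $\mathcal F_1,\dots,\mathcal F_r$ be the facets of $\mathcal P$ that meet $\operatorname{int}\mathcal Z$, and put $\Lambda=1-|\mathcal P|/|\mathcal Z|$. Then $\sum_j\sigma(\mathcal F_j)\ge\Lambda|\mathcal P|/2$.*

**Proof:** Assume $\Lambda>0$. Let $s_j(x)=1-u_j^Tx$ be the affine function vanishing on $\mathcal F_j$. The segment from $0$ to a point of $\mathcal Z\setminus\mathcal P$ leaves $\mathcal P$ at an interior point of $\mathcal Z$. Therefore $\mathcal P=\{x\in\mathcal Z:s_j(x)\ge0\ \forall j\}$. For $a\in\mathbf R^r$ set
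$$\psi_a=\min_je^{a_j}s_j,\qquad\mathcal R_j=\{x\in\mathcal Z:\psi_a(x)=e^{a_j}s_j(x)\}.$$
The cells $\mathcal R_j$ are convex and partition $\mathcal Z$ up to null sets. They satisfy $\mathcal R_j\cap\{s_j\ge0\}=\mathcal R_j\cap\mathcal P$ and $\mathcal R_j\cap\{s_j=0\}=\mathcal F_j$. Moreover, $\mathcal R_j$ contains a neighborhood of each relative interior point of $\mathcal F_j$.

We first choose $a$ to balance the cells. Let $U$ be uniform on $\mathcal P$, let $U'$ be uniform on $\mathcal Z\setminus\mathcal P$, and define
$$\Phi(a)=\mathbb E\ln|\psi_a(U')|-\mathbb E\ln\psi_a(U).$$
Each $\ln|s_j|$ is integrable, so $\Phi$ is finite. It is unchanged when a common constant is added to all $a_j$. The integrands are 1-Lipschitz in $a$ and ties have measure zero. Dominated convergence therefore gives
$$\partial_j\Phi=\mathbb P(U'\in\mathcal R_j)-\mathbb P(U\in\mathcal R_j).$$
Normalize $a$ so that its smallest entry is $a_l=0$, and let $a_i$ be its largest entry. Almost surely,
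$$\ln\psi_a(U)\le\ln s_l(U),\qquad\ln|\psi_a(U')|\ge a_i\mathbf 1\{s_i(U')<0\}-\sum_j\big|\ln|s_j(U')|\big|.$$
Each event $\{s_j(U')<0\}$ has positive probability because $\mathcal F_j$ meets $\operatorname{int}\mathcal Z$. Thus $\Phi\to\infty$ as $a_i\to\infty$, and $\Phi$ has a minimizer. Fix a normalized minimizer. Its partial derivatives vanish, so
$$|\mathcal R_j\setminus\mathcal P|=\Lambda|\mathcal R_j|\qquad\text{for all }j.$$

The function $G_j(t)=|\mathcal R_j\cap\{s_j\le t\}|$ is log-concave, with $G_j(0)=\Lambda|\mathcal R_j|$ and $G_j'(0)=\sigma(\mathcal F_j)$. Hence, for almost all $t>0$,
$$G_j'(t)\le G_j'(0)\,G_j(t)/G_j(0)\le\sigma(\mathcal F_j)/\Lambda.$$
Define $S=s_j(U)$ when $U\in\mathcal R_j$. This nonnegative random variable has density at most $D=\sum_j\sigma(\mathcal F_j)/(\Lambda|\mathcal P|)$, so $\mathbb ES\ge1/(2D)$. On the other hand, $S\le\psi_a(U)\le s_l(U)$, and $\mathbb Es_l(U)=1$ because $\mathbb EU=0$. Thus $D\ge1/2$. ■

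For closed convex sets $\mathcal K_1,\dots,\mathcal K_N\subseteq\mathbf R^n$ with $N\ge2$, write $\mathcal Y=\bigcap_j\mathcal K_j$ and $\mathcal Y^{(i)}=\bigcap_{j\ne i}\mathcal K_j$. Part (a) below is a form of Katchalski's theorem on dimensions of intersections [13].

**Lemma 3** *Suppose $\mathcal Y$ is nonempty, bounded and $k$-dimensional. Let $\mathcal I=\{i:\dim\mathcal Y^{(i)}=k\}$.*

*(a) At most $2(n-k)$ indices lie outside $\mathcal I$.*

*(b) $\sum_{i\in\mathcal I}\big(1-|\mathcal Y|/|\mathcal Y^{(i)}|\big)\le2k$, where $|\mathcal Y^{(i)}|$ may be infinite.*

**Proof:** Place $0$ in the relative interior of $\mathcal Y$, and let $\mathcal E$ be the span of $\mathcal Y$.

(a) For $i\notin\mathcal I$ choose $z_i\in\mathcal Y^{(i)}\setminus\mathcal E$. Choose a linear function $\ell$ that vanishes on $\mathcal E$ and at no $z_i$. If (a) fails, then $\ell$ has the same sign at $n-k+1$ of these points. These points satisfy a nontrivial relation $\sum a_iz_i\in\mathcal E$, and applying $\ell$ shows that the coefficients take both signs.

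Let $p=\sum_{a_i>0}a_iz_i$, so that $\ell(p)\ne0$. For small $t>0$, the point $tp$ lies in the convex hull of $\mathcal Y\cup\{z_i:a_i>0\}$. By the relation, it also lies in the convex hull of $\mathcal Y\cup\{z_i:a_i<0\}$. Every $\mathcal K_j$ contains one of these two hulls. Hence $tp\in\mathcal Y\subseteq\mathcal E$, a contradiction.

(b) The case $k=0$ is trivial. Intersecting all sets with $\mathcal E$ leaves the terms with $i\in\mathcal I$ unchanged, so we may work in $\mathbf R^k$.

Suppose first that the $\mathcal K_j$ are polytopes, and move the origin to the centroid of $\mathcal Y$. If a facet of $\mathcal Y$ meets $\operatorname{int}\mathcal Y^{(i)}$, then its whole relative interior lies there. Since $\mathcal Y^{(i)}\cap\mathcal Y^{(j)}=\mathcal Y$ for $i\ne j$, this happens for at most one $i$. Apply Lemma 2 to each pair $\mathcal Y\subseteq\mathcal Y^{(i)}$ and sum, using $\sum_{\mathcal F}\sigma(\mathcal F)=k|\mathcal Y|$. This gives (b).

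In general, intersect each $\mathcal K_j$ with a cube containing $\mathcal Y$, and write the result as a decreasing limit of polytopes. All volumes converge. Then let the cube increase to $\mathbf R^k$. ■

### 4.2 Counting Macbeath regions

The integral in the next lemma measures how many Macbeath regions fit in a contracted body. For well-centered bodies, a bound of this order follows from the covering theorem of Arya, da Fonseca and Mount [1]. We give a proof because we need the dependence on the center. The integral over $\mathcal K\times\mathcal K^\circ$ below is the Funk volume studied by Faifman [9]. The substitution $z=x+\xi$ is Minty's [19], and is used in the spirit of Dudley's approximation argument [7].

**Lemma 4** *Let $\mathcal K\subset\mathbf R^k$, $1\le k\le n$, be a convex body with $0$ in its interior. Let $\mathcal S=\mathcal M_{\mathcal K}(0)$ and $0<\theta\le1/2$. Then*
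$$\int_{(1-\theta)\mathcal K}\frac{dx}{|\mathcal M_{\mathcal K}(x)|}\le C^n\,\theta^{-(n-1)/2}\,\frac{|\mathcal K|}{|\mathcal S|}.$$

**Proof:** Both sides are linearly invariant, so assume that $\mathcal S$ is in the position of Proposition 1(e). Put $R=|\mathcal K|/|\mathcal S|$. Translates of $\mathcal S/2$ centered in $\mathcal K$ lie in $\frac32\mathcal K$. Taking a maximal packing of them shows that $3^kR$ translates of $\mathcal S$ cover $\mathcal K$. Since $\mathcal K^\circ\subseteq\mathcal S^\circ$, it follows that
$$|\mathcal K+\mathcal K^\circ|\le C^kR\,\omega_k,\qquad|\mathcal K||\mathcal K^\circ|\le C^kR\,\omega_k^2. \tag{4}$$

For $x\in\operatorname{int}\mathcal K$, the polar of $\mathcal M_{\mathcal K}(x)$ is contained in $(\mathcal K-x)^\circ-(\mathcal K-x)^\circ$. The map $\xi\mapsto\xi/(1-\xi^Tx)$ takes $\mathcal K^\circ$ bijectively onto $(\mathcal K-x)^\circ$, with Jacobian $(1-\xi^Tx)^{-k-1}$. Proposition 1(c),(d) therefore give
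$$\frac1{|\mathcal M_{\mathcal K}(x)|}\le\frac{C^k}{\omega_k^2}\int_{\mathcal K^\circ}\frac{d\xi}{(1-\xi^Tx)^{k+1}}.$$
Let $F(s)$ be the $2k$-dimensional volume of $\{(x,\xi)\in\mathcal K\times\mathcal K^\circ:1-\xi^Tx\le s\}$. On $\mathcal K\times\mathcal K^\circ$ we have $1-(1-\theta)\xi^Tx\ge\frac12\max\{\theta,1-\xi^Tx\}$. Rescaling $x$ and integrating over level sets yields
$$\int_{(1-\theta)\mathcal K}\frac{dx}{|\mathcal M_{\mathcal K}(x)|}\le\frac{C^k}{\omega_k^2}\int_\theta^\infty F(s)\,s^{-k-2}\,ds. \tag{5}$$

Fix $s\in(0,1)$. Let $a(x)$ and $b(\xi)$ be the gauges of $\mathcal K$ and $\mathcal K^\circ$, and put $\tau=\xi^Tx/(ab)\le1$. Under the uniform law on $\mathcal K\times\mathcal K^\circ$, the variables $a,b,\tau$ are independent, and $a$ and $b$ both have distribution function $t^k$ on $[0,1]$. Let $G(s)$ be the volume of the part of $\mathcal K\times\mathcal K^\circ$ where $\tau\ge1-s$. The inequality $ab\tau\ge1-s$ forces each factor to be at least $1-s$. Thus
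$$F(s)\le(ks)^2G(s). \tag{6}$$

Split $[0,1]$ into $\lceil s^{-1/2}\rceil$ equal intervals. By the Cauchy–Schwarz inequality, $a$ and $b$ fall in the same interval with probability at least $\sqrt s/2$. Hence the set
$$\mathcal A=\{(x,\xi)\in\mathcal K\times\mathcal K^\circ:\ \tau\ge1-s,\ |a-b|\le\sqrt s\}$$
has volume at least $G(s)\sqrt s/2$. The function $q(x,\xi)=\frac12a(x)^2+\frac12b(\xi)^2-\xi^Tx$ is nonnegative on $\mathbf R^{2k}$, and on $\mathcal A$ it satisfies
$$q=\tfrac12(a-b)^2+ab(1-\tau)\le2s.$$

For fixed $z$, the function $x\mapsto q(x,z-x)$ is $\|x\|_2^2$ plus a convex function. It is therefore at least $\|x-x_z\|_2^2$, where $x_z$ is its minimizer. In the volume-preserving coordinates $(x,z)=(x,x+\xi)$, each section of $\mathcal A$ at fixed $z$ thus lies in a ball of radius $\sqrt{2s}$. Consequently
$$G(s)\sqrt s/2\le|\mathcal K+\mathcal K^\circ|\,\omega_k(2s)^{k/2}.$$
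Together with (4) and (6), this gives $F(s)\le C^kR\,\omega_k^2\min\{1,s^{(k+3)/2}\}$ for all $s>0$. Substitute in (5), and use
$$\int_\theta^1s^{-(k+1)/2}ds\le\int_\theta^1s^{-(n+1)/2}ds\le2\theta^{-(n-1)/2}.\qquad■$$

## 5 Learning the ambiguous chance constrained set

### 5.1 Upper bounds

We attach to the sampled set a measure on small configurations of feasible points. Lemma 3 will show that this measure gives little expected mass to configurations that are often violated. A single bad point of the contracted set will force such configurations to have substantial mass. This comparison of masses follows the PAC-Bayesian approach [17], although our measure depends on the sample.

Let $\mathcal T(w)$ be a finite list of points of $\mathbf R^n$ depending continuously on a parameter $w$, and put
$$W(w)=\mathbb Q_0\big(\mathcal T(w)\not\subseteq\mathcal K(H)\big).$$
A measurable assignment $\mathcal Y\mapsto\nu_{\mathcal Y}$ of measures on the parameter space is *$d$-stable*, for an integer $d\ge1$, if
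$$(N-d)\,\nu_{\mathcal Y}\le\sum_{i=1}^N\mathbf 1\{\mathcal T\subseteq\mathcal K_i\}\,\nu_{\mathcal Y^{(i)}} \tag{7}$$
for all $N>d$ and all closed convex $\mathcal K_1,\dots,\mathcal K_N$. We always take $\nu_{\mathcal Y}=0$ when $\mathcal Y$ is empty or unbounded. A scalar recursion of the following form appears in [12, Proposition 10].

**Lemma 5** *Suppose $\nu$ is $d$-stable and every $\nu_{\mathcal Y}$ has mass at most $A$. Then, for $d\le N_0<N$,*
$$\mathbb E\int(1-W)^{-(N-N_0)}\,d\nu_{\mathcal Y_N}\le A\binom Nd\Big/\binom{N_0}d.$$

**Proof:** Let $\pi_N=\mathbb E\nu_{\mathcal Y_N}$, and apply (7) with $\mathcal K_i=\mathcal K(H_i)$. The set $\mathcal K_i$ is independent of $\mathcal Y^{(i)}$, which is distributed as $\mathcal Y_{N-1}$. Taking expectations gives the inequality of measures $\pi_N\le\frac N{N-d}(1-W)\pi_{N-1}$. By iteration,
$$\pi_N\le\binom Nd\binom{N_0}d^{-1}(1-W)^{N-N_0}\pi_{N_0}.$$
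In particular $\pi_N(W=1)=0$. The claim follows because $\pi_{N_0}$ has mass at most $A$. ■

Now set $\theta=\gamma/3$ and consider the four-point configurations
$$\mathcal T(o,x,v)=\Big\{o,\ \frac{x-\theta o}{1-\theta},\ x+v,\ x-v\Big\}.$$
The inclusion $\mathcal T\subseteq\mathcal Y$ means that $o\in\mathcal Y$, $x\in\theta o+(1-\theta)\mathcal Y$ and $v\in\mathcal M_{\mathcal Y}(x)$. For a nonempty compact convex set $\mathcal Y$ with affine hull $\mathcal E$, define on $\mathcal E\times\mathcal E\times(\mathcal E-\mathcal E)$ the measure
$$d\nu_{\mathcal Y}=\mathbf 1\{\mathcal T(o,x,v)\subseteq\mathcal Y\}\ \frac{|\mathcal M_{\mathcal Y}(o)|}{|\mathcal Y|^2\,|\mathcal M_{\mathcal Y}(x)|^2}\ do\,dx\,dv. \tag{8}$$

**Lemma 6** *The assignment (8) is $8n$-stable, and each $\nu_{\mathcal Y}$ has mass at most $C^n\gamma^{-(n-1)/2}$.*

**Proof:** Let $k=\dim\mathcal Y$. If $k=0$, the mass is one. Otherwise integrate over $v$, and then apply Lemma 4 to $\mathcal Y-o$ for each relative interior point $o$. The remaining integrand is at most $C^n\theta^{-(n-1)/2}/|\mathcal Y|$, which proves the mass bound.

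For stability, we may assume that $\mathcal Y$ is nonempty and bounded. Fix $(o,x,v)$ with $\mathcal T\subseteq\mathcal Y$ and with $o,x$ in the relative interior of $\mathcal Y$. This excludes only a $\nu_{\mathcal Y}$-null set. For $i\in\mathcal I$ put
$$p_i=\frac{|\mathcal Y|}{|\mathcal Y^{(i)}|},\qquad q_i=\frac{|\mathcal M_{\mathcal Y}(x)|}{|\mathcal M_{\mathcal Y^{(i)}}(x)|}.$$
Lemma 3(b) gives $\sum_{\mathcal I}(1-p_i)\le2k$. Since $\mathcal M_{\mathcal Y}(x)=\bigcap_j\mathcal M_{\mathcal K_j\cap\mathcal E}(x)$, it also gives $\sum_{\mathcal I}(1-q_i)\le2k$.

The numerator in (8) increases with $\mathcal Y$. So the density of $\nu_{\mathcal Y^{(i)}}$ divided by that of $\nu_{\mathcal Y}$ is at least
$$p_i^2q_i^2\ge1-2(1-p_i)-2(1-q_i).$$
This remains true if $\mathcal Y^{(i)}$ is unbounded, because then $p_i=0$. By Lemma 3(a), these ratios sum over $\mathcal I$ to at least $N-2(n-k)-8k\ge N-8n$. ■

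The next lemma shows that a random segment centered near a point detects almost all constraints violated by that point.

**Lemma 7** *Let $o_0$ be a $\kappa$-center of $\mathcal Y$, let $x_0\in\gamma o_0+(1-\gamma)\mathcal Y$, and let $0<\eta\le1/2$. There is a probability measure $\Pi$ such that*
$$\nu_{\mathcal Y}\ge\Big(\frac\eta{18\kappa^2}\Big)^n\Pi,\qquad\int W\,d\Pi\ge(1-\eta)V(x_0).$$

**Proof:** Write $\mathcal M_0=\mathcal M_{\mathcal Y}(o_0)$ and $\mathcal M=\mathcal M_{\mathcal Y}(x_0)$. By (3), both have dimension $k=\dim\mathcal Y$. Let $u_0$ be uniform on $\mathcal M_0$ and let $u,u'$ be uniform on $\mathcal M$, all independent. Let $\Pi$ be the law of
$$(o,x,v)=(o_0+u_0/2,\ x_0+\eta u,\ u'/2).$$
Clearly $o\in\mathcal Y$ and $x\pm v\in\mathcal Y$. The identities
$$x=(1-\eta)x_0+\eta(x_0+u),\qquad o_0=\tfrac23o+\tfrac13(o_0-u_0)$$
express $x$ as a convex combination of points of $\mathcal Y$ in which $o$ has weight $\frac23(1-\eta)\gamma\ge\theta$. Hence $\mathcal T(o,x,v)\subseteq\mathcal Y$.

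By (3), $\mathcal M_{\mathcal Y}(o)\supseteq\frac12\mathcal M_0$. Since $x_0=(x+\eta(x_0-u))/(1+\eta)$, (3) also gives $\mathcal M_{\mathcal Y}(x)\subseteq\frac32\mathcal M$. The measure $\Pi$ is uniform on a set of volume $(\eta/4)^k|\mathcal M_0||\mathcal M|^2$. On that set,
$$\frac{d\nu_{\mathcal Y}}{d\Pi}\ge\Big(\frac\eta4\cdot\frac12\cdot\frac49\Big)^k\frac{|\mathcal M_0|^2}{|\mathcal Y|^2}\ge\Big(\frac\eta{18\kappa^2}\Big)^n.$$

For the second claim, by Fubini's theorem it suffices to show that $\Pi(\mathcal T\subseteq\mathcal K(h))\le\eta$ whenever $x_0\notin\mathcal K(h)$. Choose a linear function $\ell$ with $\ell<\ell(x_0)$ on $\mathcal K(h)$. If both $x+v$ and $x-v$ lie in $\mathcal K(h)$, then
$$|\ell(u')|<-2\eta\,\ell(u). \tag{9}$$
This is impossible if $\ell$ vanishes on $\mathcal M$. Otherwise $\ell(u)$ and $\ell(u')$ have a common even log-concave density $\varphi\le\varphi(0)$. Log-concavity of the tail gives $\mathbb P(-\ell(u)>t)\le\frac12e^{-2\varphi(0)t}$ for $t\ge0$, so $\mathbb E(-\ell(u))_+\le1/(4\varphi(0))$. Thus (9) has probability at most $4\eta\varphi(0)\,\mathbb E(-\ell(u))_+\le\eta$. ■

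We can now prove the main result.

**Theorem 1** *Suppose $\alpha=\epsilon-\beta\le1/2$ and $\kappa\ge2$. For every $N\ge1$, the probability that $\mathcal Y[N,\beta]$ has a $\kappa$-center $o$ with $\gamma o+(1-\gamma)\mathcal Y[N,\beta]\not\subseteq\bar{\mathcal X}_\epsilon$ is at most*
$$\gamma^{-(n-1)/2}\,\Big[C\kappa^2\Big(1+\frac{\alpha N}n\Big)^9\Big]^n(1-\alpha)^N. \tag{10}$$
*In the notation (2), this probability is at most $\delta$ for all*
$$N\ge\frac{L+Cn\ln(\kappa+L/n)}\lambda. \tag{11}$$

**Proof:** Put $t=1+\alpha N/n$, $\eta=1/(2t)$, $d=8n$ and $N_0=\lceil d/\alpha\rceil\ge2d$. Since $\alpha\le1/2$, we have $(1-\alpha)^{-N_0}\le4^{\alpha N_0}\le4^{9n}$. For $C\ge4^9$ the bound (10) is thus trivial when $N\le N_0$. Assume $N>N_0$.

On the failure event, Lemma 1 provides a $\kappa$-center $o_0$ and a point $x_0\in\gamma o_0+(1-\gamma)\mathcal Y_N$ with $V(x_0)>\alpha$. Lemma 7 and Jensen's inequality then give
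$$\int(1-W)^{-(N-N_0)}d\nu_{\mathcal Y_N}\ge\Big(\frac\eta{18\kappa^2}\Big)^n(1-\alpha+\eta\alpha)^{-(N-N_0)}.$$
By Markov's inequality and Lemmas 5 and 6, the failure probability is at most
$$C^n\gamma^{-(n-1)/2}\,(36\kappa^2t)^n\,\frac{\binom Nd}{\binom{N_0}d}\,(1-\alpha+\eta\alpha)^{N-N_0}.$$
The ratio of binomial coefficients is at most $(2N/N_0)^d\le t^{8n}$. The last factor is at most
$$(1-\alpha)^{N-N_0}(1+2\eta\alpha)^N\le4^{9n}e^n(1-\alpha)^N.$$
This proves (10).

For (11), put $y=\lambda N/n$ and $b=L/n+\ln(C\kappa^2)$. Since $\alpha\le\lambda$, the bound (10) can exceed $\delta$ only if $y<b+9\ln(1+y)$. This forces $y\le2b+C$, and hence
$$y<b+9\ln(2b+C)\le L/n+C\ln(\kappa+L/n).\qquad■$$

The constant in Theorem 1 inherits those of Proposition 1(d),(e). One-point configurations lose the sharp leading coefficient but give explicit numbers.

**Corollary 1** *Let $g$ be the centroid of $\mathcal Y[N,\beta]$. The probability that $\gamma g+(1-\gamma)\mathcal Y[N,\beta]\not\subseteq\bar{\mathcal X}_\epsilon$ is at most $\delta$ for all*
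$$N\ge2n+\frac{2e}{\epsilon-\beta}\Big(n\ln\frac4\gamma+\ln\frac1\delta\Big).$$

**Proof:** Take $\mathcal T(x)=\{x\}$, so that $W=V$, and let $\nu_{\mathcal Y}$ be the uniform probability measure on $\mathcal Y$. By Lemma 3 this assignment is $2n$-stable. Let $j=\lceil(N-2n)/2\rceil$ and $N_0=N-j$. Lemma 5 gives
$$\mathbb E\int e^{jV}d\nu_{\mathcal Y_N}\le\prod_{i=1}^{2n}\frac{N-2n+i}{N_0-2n+i}\le4^n.$$
Suppose $x_0=\gamma g+(1-\gamma)y$, with $y\in\mathcal Y_N$, has $V(x_0)>\alpha$. This point is the centroid of $\mathcal D=\gamma\mathcal Y_N+(1-\gamma)y\subseteq\mathcal Y_N$, and $\nu_{\mathcal Y_N}(\mathcal D)\ge\gamma^n$. By separation and Proposition 1(a), any $\mathcal K(h)$ that misses $x_0$ misses at least the fraction $1/e$ of $\mathcal D$. The average of $V$ over $\mathcal D$ is therefore at least $\alpha/e$, and Jensen's inequality gives $\int e^{jV}d\nu_{\mathcal Y_N}\ge\gamma^ne^{j\alpha/e}$. By Lemma 1 and Markov's inequality, the failure probability is at most $(4/\gamma)^ne^{-j\alpha/e}\le\delta$. ■

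### 5.2 A matching lower bound

The example below removes caps from a ball independently of one another. To keep the VC dimension small, it places the individual constraints at distinct perturbations of the sample. That device is due to Montasser, Hanneke and Srebro [20].

**Theorem 2** *Let $\beta>0$ and $\alpha<p<1$. There is an instance with $\mathcal X$ the Euclidean unit ball of $\mathbf R^n$, $\mathcal H=\mathbf R$, $f$ affine in $x$ and $d_f\le1$, such that for every $N\ge1$,*
$$\mathbb Q_0^N\big(\gamma g+(1-\gamma)\mathcal Y[N,\beta]\not\subseteq\bar{\mathcal X}_\epsilon\big)\ge1-\exp\big(-(16\gamma)^{-(n-1)/2}(1-p)^N\big). \tag{12}$$

**Proof:** Let $v_1,\dots,v_M$ be a maximal family of unit vectors at mutual distances at least $r=4\sqrt\gamma$. The balls of radius $r$ about them cover the sphere. By monotonicity of the surface area of convex bodies, each ball covers at most the fraction $r^{n-1}$ of it. Hence $M\ge(16\gamma)^{-(n-1)/2}$. The caps
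$$\mathcal D_j=\{x\in\mathcal X:v_j^Tx>1-2\gamma\}$$
are pairwise disjoint. Indeed, $M\ge2$ implies $\gamma\le1/4$, and $\|v_i+v_j\|_2^2\le4-16\gamma\le4(1-2\gamma)^2$ for $i\ne j$.

For each $J\subseteq\{1,\dots,M\}$ choose $h_J\in\mathbf R$, with these points at least $3\beta$ apart. For $j\in J$ choose distinct points $h_{J,j}\in[h_J,h_J+\beta]$. Define
$$f(x,h_{J,j})=v_j^Tx-(1-2\gamma),$$
and let $f(x,h)=0$ for all other $h$. Each violation set $\{h:f(x,h)>0\}$ is either empty or one of the disjoint sets $\mathcal B_j=\{h_{J,j}:J\ni j\}$. Such a family shatters no pair of points, so $d_f\le1$. Also $\mathcal K(h_J)=\mathcal X\setminus\bigcup_{j\in J}\mathcal D_j$.

Let $\mathbb Q_0$ be the law of $h_J$ when each index belongs to $J$ independently with probability $p$. We claim that no point of $\mathcal D_j$ lies in $\bar{\mathcal X}_\epsilon$. Move each atom $h_J$ with $j\in J$ to $h_{J,j}$, and move a further mass $\min\{\beta,1-p\}$ from the other atoms into $\mathcal B_j$. The displacement exceeds $\beta$ with probability at most $\beta$, so the resulting measure $\mathbb Q$ satisfies $\rho_p(\mathbb Q,\mathbb Q_0)\le\beta$. Since $\mathbb Q(\mathcal B_j)=\min\{1,p+\beta\}>\epsilon$, the claim follows.

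With probability $1-(1-(1-p)^N)^M$, some index $j$ belongs to none of the sampled sets $J$. In that case $v_j\in\mathcal Y_N$. The centroid $g$ cannot equal $-v_j$, which is an extreme point of $\mathcal X$. Hence $v_j^T(\gamma g+(1-\gamma)v_j)>1-2\gamma$, and the contracted set meets $\mathcal D_j$. This proves (12). ■

**Remark 1** *Fix $n=2$ and any $N$, and let $\gamma\downarrow0$. The right side of (12) tends to one, so $\mathcal Y[N,\beta]\not\subseteq\bar{\mathcal X}_\epsilon$ can have probability arbitrarily close to one. This does not contradict [8, Lemma 7], because the offending measure depends on the sample.*

**Remark 2** *For $\beta=0$, take distinct points $h_J$ and set $f(x,h_J)=\sum_{j\in J}(v_j^Tx-1+2\gamma)_+$. The same argument proves (12), without the claims that $f$ is affine and $d_f\le1$.*

Let $N^*$ be the least positive integer such that, for all $N\ge N^*$ and all instances in dimension $n$, the event in (12) has probability at most $\delta$.

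**Corollary 2** *If $\epsilon-\beta\le1/2$ and $\delta<1/2$, then*
$$L-n\ln4\ \le\ \lambda N^*\ \le\ L+Cn\ln(2+L/n).$$
*In particular, as $\gamma\to0$, uniformly in $n,\epsilon,\beta,\delta$,*
$$N^*=\Big(1+O\Big(\frac{\ln\ln(1/\gamma)}{\ln(1/\gamma)}\Big)\Big)\frac{\frac{n-1}2\ln\frac1\gamma+\ln\frac1\delta}{-\ln(1-\epsilon+\beta)}.$$

**Proof:** The upper bound is (11) with $\kappa=2$. Rounding is absorbed in $C$ because $\lambda\le\ln2$. For the lower bound, take $N=N^*$ in (12) and let $p\downarrow\alpha$. This gives
$$(16\gamma)^{-(n-1)/2}e^{-\lambda N^*}\le-\ln(1-\delta)\le2\delta,$$
so $\lambda N^*\ge L-(n-1)\ln4-\ln2$. The last statement follows from $L/n\ge\frac14\ln(1/\gamma)$. ■

## 6 Tractability of the contracted problem

Once a center $o$ is known, the contraction adds no optimization work. If $\hat x$ minimizes $c^Tx$ over $\mathcal Y[N,\beta]$, then $\gamma o+(1-\gamma)\hat x$ minimizes it over the contracted set. The objective increases by $\gamma c^T(o-\hat x)$, which is at most the fraction $\gamma$ of its range over $\mathcal Y[N,\beta]$. The guarantee holds for all objectives on the same event, so $c$ may depend on the samples.

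Theorem 1 does not require the centroid. Suppose an ellipsoid centered at $o$ lies in $\mathcal Y[N,\beta]$ and its $\kappa$-fold enlargement contains $\mathcal Y[N,\beta]$. Then $o$ is a $\kappa$-center. For a full-dimensional body given by a separation oracle and inner and outer radius bounds, the shallow-cut ellipsoid method finds such an ellipsoid with $\kappa=O(n^{3/2})$ in oracle-polynomial time [10]. By (11), this choice costs $O(n\ln n/\lambda)$ additional samples and leaves the coefficient of $\ln(1/\gamma)$ unchanged.

The form of the constraint has no effect on the sample size. For a second-order cone constraint, [8] uses $d_f=O(n^2)$ in (1), and its bound grows further for joint constraints. Corollary 1 is linear in $n$ for any number of second-order cone or semidefinite constraints.

## 7 Conclusion

After an arbitrarily small contraction, the robust sampled set is, with high probability, an inner approximation of the ambiguous chance constrained set for every convex constraint. Corollary 2 determines the required sample size to leading order, uniformly in the dimension. It also supplies, for this method, a lower bound of the kind sought in [8].

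Two questions remain. Our bounds on $\lambda N^*$ differ by a term of order $n\ln(2+L/n)$, and we do not know the true second-order term. In addition, the lower bound concerns the contracted sampled set. It leaves open whether another construction could retain a comparably large set of decisions with fewer samples.

## References

[1] S. Arya, G. D. da Fonseca, and D. M. Mount. Economical convex coverings and applications. *SIAM J. Comput.*, 53, 2024.

[2] J. Bourgain and V. D. Milman. New volume ratio properties for convex symmetric bodies in $\mathbf R^n$. *Invent. Math.*, 88, 1987.

[3] G. C. Calafiore. Simultaneous risk certification and robustness to distributional shift for scenario decisions. arXiv:2612.41884.

[4] G. Calafiore and M. C. Campi. Uncertain convex programs: randomized solutions and confidence levels. *Math. Program.*, 102, 2005.

[5] M. C. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optim.*, 19, 2008.

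[6] D. P. de Farias and B. Van Roy. On constraint sampling in the linear programming approach to approximate dynamic programming. *Math. Oper. Res.*, 29, 2004.

[7] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 10, 1974.

[8] E. Erdoğan and G. Iyengar. Ambiguous chance constrained problems and robust optimization. CORC Technical Report TR-2004-10, 2004. Journal version: *Math. Program.*, 107, 2006. Our citations refer to the report.

[9] D. Faifman. A Funk perspective on billiards, projective geometry and Mahler volume. *J. Differential Geom.*, 127, 2024.

[10] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[11] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 10, 1960.

[12] S. Hayakawa, T. Lyons, and H. Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. arXiv:2101.04250.

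[13] M. Katchalski. The dimension of intersections of convex sets. *Israel J. Math.*, 10, 1971.

[14] F. Lauer. Margin theory for the scenario-based approach to robust optimization in high dimension. arXiv:2303.03891.

[15] L. Lovász and M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms*, 4, 1993.

[16] J. Luedtke and S. Ahmed. A sample approximation approach for optimization with probabilistic constraints. *SIAM J. Optim.*, 19, 2008.

[17] D. A. McAllester. Some PAC-Bayesian theorems. *Machine Learning*, 37, 1999.

[18] V. D. Milman and A. Pajor. Entropy and asymptotic geometry of non-symmetric convex bodies. *Adv. Math.*, 152, 2000.

[19] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 29, 1962.

[20] O. Montasser, S. Hanneke, and N. Srebro. VC classes are adversarially robustly learnable, but only improperly. In *Proc. COLT*, 2019.

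[21] G. Pantazis, F. Fele, and K. Margellos. On the probabilistic feasibility of solutions in multi-agent optimization problems under uncertainty. arXiv:2009.02706.

[22] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry.* Cambridge University Press, 1989.

[23] C. A. Rogers and G. C. Shephard. The difference body of a convex body. *Arch. Math.*, 8, 1957.

[24] S.-H. Tseng, E. Bitar, and A. Tang. Random convex approximations of ambiguous chance constrained programs. In *Proc. IEEE CDC*, 2016.
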